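# Bounded Coordinate-Wise Step Sizes Provably Accelerate Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learned optimizers keep the update of Gradient Descent (GD) and let a neural network choose one step size per coordinate from a fixed range $[0,c/\beta]$, where $\beta$ is the smoothness constant. Song, Lin and Xu analyze the training of such a model with $c=2$. We ask how fast the model can be at best. Bounded scalar step sizes never improve the $1/T$ rate of GD, and we prove that bounded coordinate-wise step sizes do. On every smooth convex function whose curvature along the coordinate axes is at least a constant fraction of $\beta$, a randomized rule with constant $c$ attains the rate $O(\log^2T/T^2)$. For generic least squares we locate the threshold exactly. With $c=2$, no choice of step sizes avoids $\Omega(\kappa)$ steps from the worst initial point, where $\kappa$ is the condition number. With $c=2+\epsilon$, $\tilde O(\sqrt\kappa+1/\epsilon)$ steps suffice.

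## 1 Introduction

Learn to Optimize (L2O) replaces parts of a hand-designed solver by trained components [3, 4]. White-box models keep the form of a classical algorithm and learn only its hyperparameters. The version of Math-L2O [2] studied by Song, Lin and Xu [1] is

$$x_{t+1}=x_t-\tfrac1\beta\,P_t\odot\nabla f(x_t),\qquad P_t\in[0,c]^d. \tag{1}$$

A network applied separately to each coordinate produces $P_t$. Its output activation $2\sigma$ fixes the *cap* $c=2$. The analysis in [1] bounds the training loss at a fixed horizon $T$ as the number of training iterations grows. It leaves open whether any weights improve the dependence of GD on $T$ or on $\kappa$ for unseen problems.

For scalar step sizes, much is known. Chebyshev steps accelerate quadratics [5], and random steps accelerate separable functions [10]. On smooth convex functions, the silver schedule has rate about $T^{-1.27}$ [6]. This is optimal among predetermined schedules [7, 8], although a recent preprint improves on it with adaptive steps [9]. All these methods use steps that grow with $T$ or $\kappa$, as they must [11].

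Less is known for coordinate-wise step sizes. The methods of [12, 13] compete with the best fixed diagonal preconditioner, which need not improve the condition number. The closest precedent to our work is Young's theory of successive over-relaxation [14]. For two-colorable matrices with constant diagonal, it gives the rate $\sqrt\kappa$ through an update of the form (1) with $c=4$. That theory depends on the sparsity pattern. We know of no comparable result for dense matrices or for general convex objectives.

Two obstacles prevent (1) from imitating momentum. A coordinate cannot move far when its partial derivative is small, and it can never move in the ascent direction. We overcome both by using instability. A slightly unstable step enlarges the gradient and reverses its sign, after which a bounded step can produce a prescribed displacement. The oscillation is the one observed at the edge of stability [19]. Our contributions are as follows.

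1. **A speed limit at $c=2$.** For every least-squares matrix, there is an initial point from which all step sizes in $[0,2/\beta]$ need $\Omega(\kappa)$ steps. This holds even if the solution is known (Section 3).
2. **A sharp threshold.** On generic least-squares problems, step sizes within $\epsilon/\beta$ of $2/\beta$ need only $\tilde O(\sqrt\kappa+1/\epsilon)$ steps. The dependence on $\epsilon$ is necessary. A network with the inputs used in [1] can represent such a rule (Section 4).
3. **Nesterov's rate with bounded step sizes.** Our main theorem gives the rate $O(\log^2T/T^2)$ on smooth convex functions with diagonal curvature. The cap is independent of the horizon and the dimension, and the coordinates never communicate (Section 5).

## 2 Preliminary

### 2.1 Definitions

**Objectives.** Let $f:\mathbb R^d\to\mathbb R$ be convex and $\beta$-smooth, with a minimizer $x^*$. Write $f^*=f(x^*)$, $R=\|x_0-x^*\|$ and $g_t=\nabla f(x_t)$.

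We say that $f$ has *diagonal curvature* $\alpha\in(0,1]$ if its restriction to every line parallel to a coordinate axis is $\alpha\beta$-strongly convex. Let $\mathcal F_\alpha$ be the class of such functions. Their curvature in other directions may be zero.

The objective of [1] is

$$f(x)=\tfrac12\|Mx-y\|^2, \tag{2}$$

where $M\in\mathbb R^{b\times d}$ has full row rank. Here $\beta=\|M\|_2^2$, $\kappa=\beta/\lambda_{\min}(MM^\top)$ and $r_t=Mx_t-y$. The diagonal curvature is $\min_i\|Me_i\|^2/\beta$. For Gaussian $M$ with $d/2\le b\le d$, it exceeds $1/6$ with probability tending to one, however large $\kappa$ is. Adding any convex $\beta$-smooth term to (2) at most halves it.

**Rules.** A rule is *coordinate-wise* if $P_{t,i}$ is computed from $t$, fixed parameters, private random bits, and the values of $x_i$ and $\partial_if$ up to time $t$. In all constructions and proofs we rescale $f$ so that $\beta=1$.

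### 2.2 Baselines on $\mathcal F_\alpha$

Diagonal curvature does not help scalar methods. For any convex $\beta$-smooth $f_0$, the function

$$f(u,v)=f_0\big((u+v)/\sqrt2\big)+\tfrac\beta4\|u-v\|^2$$

lies in $\mathcal F_{1/2}$, and scalar GD started at $u=v$ reproduces GD on $f_0$. The silver lower bound [7, 8] and the classical $\Omega(1/T^2)$ oracle bound [16] therefore hold on $\mathcal F_{1/2}$. Taking $f_0(s)=\beta s^2/(4cT)$ shows that scalar steps with cap $c\ge1$, adaptive or not, leave an error of at least $\beta R^2/(16cT)$.

## 3 Limitations of the Cap Two

The following inequality holds for every sequence of step sizes, hence for every architecture and training method. The proofs for this section are in Appendix A.1.

**Theorem 3.1.** Consider (2). Let $c=2+\epsilon$ with $\epsilon\ge0$, let $B=\beta(MM^\top)^{-1}-I\succeq0$, and write $\|r\|_B^2=r^\top Br$. Every run of (1) satisfies

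$$\|r_T\|^2+\frac{2}{cT}\|r_T-r_0\|_B^2\le(1+c\epsilon)^T\|r_0\|^2. \tag{3}$$

**Corollary 3.2.** In (i) and (ii), let $r_0$ be an eigenvector for the smallest eigenvalue of $MM^\top$.

(i) If $c=2$, then $\|r_T\|\ge\frac{\kappa-1-T}{\kappa-1+T}\|r_0\|$.

(ii) If $0<\epsilon\le1$, then $f(x_T)\le f(x_0)/4$ requires $T\ge\min\{(\kappa-1)/17,\ 1/(3\epsilon)\}$.

(iii) If $c=2$ and $r_0\ne0$ is arbitrary, the infimum of $f(x_T)$ over all step sizes is positive whenever $T<\|r_0\|_B^2/\|r_0\|^2$.

*Remark 1.* Bound (i) agrees with GD at step size $2/\beta$ to first order in $T/\kappa$. Theorem 4.3 of [1] concludes that the training loss tends to zero at a fixed horizon, so its hypotheses cannot be met at the horizons in (iii).

*Remark 2.* For $\alpha<1$, no cap $c<2/\alpha$ accelerates on all of $\mathcal F_\alpha$. Put $\alpha'=\alpha d/(d-1)$, with $d$ so large that $\alpha'\le1$ and $c\alpha'\le2$. Take the Hessian with eigenvalue $\alpha'\beta/(3T+1)$ on the all-ones vector and $\alpha'\beta$ on its orthogonal complement. It lies in $\mathcal F_\alpha$, and (i) gives an error of at least $\alpha\beta R^2/(32T)$.

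## 4 Acceleration Just Above the Cap Two

This section shows that the constant $2$ is sharp for least squares. Call an instance *$\nu$-generic* if $M^\top M$ has a unit top eigenvector $v$ with $\min_i|v_i|\ge\nu$, and $\min_i|g_{0,i}|\ge\nu\|g_0\|>0$. Our bound depends only logarithmically on $\nu$.

For independent standard Gaussian $M,y$ and $x_0=0$, both $v$ and $g_0/\|g_0\|$ are uniform on the sphere. Such an instance is $\delta/(2d^{3/2})$-generic with probability at least $1-\delta$.

### 4.1 The Rule

The rule first lets the gradient grow. Meanwhile it computes a correction from past gradients, in the manner of Chebyshev semi-iteration [20]. It applies this correction through a small change of the step sizes and then damps the oscillation.

Fix $\epsilon\in(0,\frac12]$, an accuracy $\rho\in(0,1)$ and a failure probability $\delta\in(0,1)$. Here $\kappa>1$ may be any upper bound on the condition number. Define

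$$J=\Big\lceil\log_2\frac4\rho\Big\rceil,\qquad Q=\frac{4\cdot3^J\kappa d^{3/2}}{\epsilon^2\nu^2\delta},$$

$$m=\Big\lceil\max\Big\{\frac{\sqrt\kappa}2\log\frac8\rho,\ \frac{4\log Q}\epsilon\Big\}\Big\rceil,\qquad \eta=\frac{2\log Q}m\le\frac\epsilon2 .$$

Expand $p(\lambda)=(1-(2+\eta)\lambda)^m$ as $\sum_{j=0}^m p_j(\lambda)$, where

$$p_j(\lambda)=\binom mj\big(1-(2-\eta)\lambda\big)^{m-j}(-2\eta\lambda)^j,$$

and let $\tilde p=\sum_{j\le J}p_j$.

Let $C_m$ be the degree-$m$ Chebyshev polynomial for $[1/\kappa,1]$, normalized by $C_m(0)=1$. On that interval, $|C_m|\le2e^{-2m/\sqrt\kappa}\le\rho/4$. Since $\tilde p(0)=1$, we can define a polynomial $q$ and coefficients $\mu_t$ by

$$q(\lambda)=\frac{(1-2\lambda)\tilde p(\lambda)-C_m(\lambda)}{\lambda}=\sum_{t=0}^m\mu_t\big(1-(2+\eta)\lambda\big)^t .$$

Coordinate $i$ acts as follows.

1. Use $P_{0,i}=2+\epsilon U_i$, with $U_i$ independent and uniform on $[-1,1]$.
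2. Use $2+\eta$ for $m$ steps, and accumulate $w_i=\sum_{t=0}^m\mu_t\,g_{t+1,i}$.
3. Use $2+w_i/g_{m+1,i}$ for one step, clipped to $[2-\epsilon,2+\epsilon]$. Use $2$ if the denominator vanishes.
4. Use $2-\eta$ for $4m$ steps.

### 4.2 Convergence Rate

The truncation $\tilde p$ stays moderate where $p$ is large, and the final phase removes the truncation error. The next two results are proved in Appendix A.2.

**Lemma 4.1.** On $[0,1]$, we have $|\tilde p|\le3^J$ and $\big|(1-(2-\eta)\lambda)^{4m}(p-\tilde p)\big|\le2^{-J}$.

**Theorem 4.2.** The rule above is coordinate-wise and keeps every $P_{t,i}$ in $[2-\epsilon,2+\epsilon]$. On every $\nu$-generic instance, with probability at least $1-\delta$, it gives $f(x_T)\le\rho^2f(x_0)$ at

$$T=5m+2=O\Big(\sqrt\kappa\,\log\frac2\rho+\frac1\epsilon\log\frac{d\kappa}{\epsilon\nu\delta\rho}\Big).$$

*Remark 3.* At constant accuracy, the better of this rule and GD needs $\tilde O(\min\{\kappa,\sqrt\kappa+1/\epsilon\})$ steps. Corollary 3.2(ii) shows that the dependence on $\epsilon$ is necessary. The term $\sqrt\kappa$ is the usual barrier for gradient-query methods [16, 21].

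### 4.3 Consequence for the Network Model

The network in [1] has no clock and no memory. The threshold persists in that setting, because a coordinate can store its history in its own position. The proof is in Appendix A.3.

**Corollary 4.3.** Let $M$ be a random matrix that almost surely has $\|M\|_2^2=\beta$, condition number at most $\kappa$, and a unit top eigenvector $v$ of $M^\top M$ with $\min_i|v_i|\ge\nu$. Let $y\sim\mathcal N(0,I_b)$ be independent of $M$, and let $x_0=0$. Let

$$P_{t,i}=c\,\sigma\big(\mathrm{NN}(x_{t,i},g_{t,i})\big),$$

where $\sigma$ is the sigmoid and NN is a ReLU network with biases.

(i) Suppose $c=2$ and at least half the eigenvalues of $MM^\top$ are at most $\beta/k$. For every network and every $T\le(k-1)/8$, we have $f(x_T)\ge f(x_0)/8$ with probability at least $1/2$.

(ii) Suppose $c>2+\epsilon$, and take $T$ from Theorem 4.2. There is a single network for which $f(x_T)\le2\rho^2f(x_0)$ with probability at least $1-2\delta$.

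For a power-law spectrum, one can take $k=\Theta(\kappa)$ in (i).

## 5 Acceleration on Smooth Convex Objectives

Section 4 relies on linear dynamics. We now give a rule that needs neither linearity nor genericity. Its outer loop is the accelerated proximal point method [15, 17, 18]. The new part is an inner loop that solves each proximal problem using only steps of the form (1).

Fix a number of stages $N\ge1$. For a sufficiently small absolute constant $\tau>0$, set

$$\gamma=\tau\alpha^4,\quad\theta=\tau\gamma,\quad K=\frac1{\tau^2\alpha\theta},\quad h=\frac{6K}\alpha,\quad\omega=\frac\tau{N^2},\quad n=\Big\lceil\frac{20}\gamma\log\frac1\omega\Big\rceil .$$

The letter $C$ denotes absolute constants that do not depend on $\tau$.

Each stage has a fixed *anchor* $\bar x\in\mathbb R^d$ and *floor* $\varphi\in[0,\infty)^d$. Its objective is $\Phi(x)=f(x)+\frac12\|x-\bar x\|^2$, with minimizer $x^\dagger$. We define

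$$D(x)=\Phi(x)-\Phi(x^\dagger),\qquad G=\|x^\dagger-\bar x\|^2,$$

$$\ell_i(x)=|x_i-\bar x_i|+\varphi_i,\qquad s_i(x)=|\partial_if(x)|+\ell_i(x),$$

$$W(x)=\sum_i\frac{\ell_i(x)^{5/2}}{|\partial_if(x)|^{1/2}},\qquad\Psi(x)=D(x)+\frac{2\gamma}{\sqrt K}W(x).$$

A term of $W$ with $\ell_i=0$ is zero. The quantity $W$ is large when some coordinate has far to travel but only a small partial derivative with which to move.

### 5.1 Keeping Partial Derivatives Away from Zero

Let $g=\nabla f(x)$. A *dithered step* with nominal step sizes $\pi\in[0,h]^d$ sets $\tilde x=x-\pi\odot g$ and moves to

$$x'_i=\tilde x_i-U_i\,\mathrm{sign}(g_i)\min\{h|g_i|,\ \theta\ell_i(\tilde x)\},$$

where the $U_i$ are fresh, independent and uniform on $[0,1]$. This is one step of (1) with cap $2h$. The following lemma is proved in Appendix A.4.

**Lemma 5.1.** For $f\in\mathcal F_\alpha$ and every $x$ and $\pi$,

$$\mathbb E\,W(x')\le\tfrac12W(x)+3(\alpha\theta)^{-1/2}\|\ell(\tilde x)\|^2 .$$

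### 5.2 Moving Against the Gradient

A coordinate can move uphill by first overshooting downhill, which reverses its partial derivative. Other moving coordinates may prevent the reversal. We limit this interference by selecting a sparse random set, as in parallel coordinate descent [22].

A *round* from $x$ consists of two dithered steps. Let $g=\nabla f(x)$, $s=s(x)$ and $u=-\frac12\nabla\Phi(x)$. Coordinate $i$ is *eligible* if $g_i\ne0$ and $\ell_i(x)\le K|g_i|$. Each eligible coordinate is *selected* independently with probability $\gamma$. Unselected coordinates use nominal step size $0$ twice. A selected coordinate acts as follows.

1. It uses the nominal step size $3s_i/(\alpha|g_i|)$, which is at most $h$.
2. If some nominal step size in $[0,h]$ now takes it to $x_i+u_i$, it uses that one. Otherwise it uses $0$.

The following lemma is proved in Appendix A.5.

**Lemma 5.2.** For $f\in\mathcal F_\alpha$, the output $x''$ of a round satisfies

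$$\mathbb E\,\Psi(x'')\le(1-\gamma/4)\,\Psi(x)+C\tau\gamma\,(G+\|\varphi\|^2).$$

### 5.3 Accelerated Convergence Rate

Let $A_0=0$, and define $a_k>0$ by $a_k^2=A_k+a_k=A_{k+1}$. Start from $X_0=z_0=x_0$. Stage $k=0,\dots,N-1$ sets

$$v_k=z_k-X_k,\qquad\bar x_k=X_k+v_k/a_k,\qquad\varphi_k=\omega|v_k|,$$

with the absolute value taken entrywise. It runs $n$ rounds from $X_k$ and calls the result $X_{k+1}$. It then sets $z_{k+1}=z_k-a_k\nabla f(X_{k+1})$.

The vectors $z_k$, $\bar x_k$ and $\varphi_k$ are internal registers. The iterate moves only through (1), and gradients are evaluated only at iterates.

**Theorem 5.3.** There is an absolute constant $C_0$ with the following property. The rule above is coordinate-wise, stores $O(1)$ numbers per coordinate, and has cap $c\le C_0\alpha^{-6}$. It takes $T\le C_0\alpha^{-4}N\log(2N)$ steps. For every dimension, every $f\in\mathcal F_\alpha$ and every $x_0$,

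$$\mathbb E f(x_T)-f^*\le\frac{2\beta R^2}{N^2}.$$

In particular, for fixed $\alpha$, bounded step sizes attain the rate $O(\beta R^2\log^2T/T^2)$.

The proof is in Appendix A.6.

*Remark 4.* Suppose also that $f-f^*\ge\frac{\beta}{2\kappa}\mathrm{dist}(\cdot,\arg\min f)^2$, as holds for (2) and for strongly convex functions. Restarting after every $N=\lceil\sqrt{8\kappa}\rceil$ stages halves the expected error each time. Relative error $\rho$ then takes $O(\alpha^{-4}\sqrt\kappa\log(2\kappa)\log(2/\rho))$ steps.

## 6 Conclusion

The range of the output activation decides what a coordinate-wise step-size model can achieve. At the cap $2$, no weights improve the worst-case dependence of GD on the condition number. Any fixed larger cap permits acceleration on generic least squares. A larger constant cap permits Nesterov's rate, up to logarithms, on all smooth convex functions with constant diagonal curvature.

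## A Proofs

### A.1 Proofs of Theorem 3.1 and Corollary 3.2

**Theorem 3.1.** Let $u=P_t\odot g_t$, so that $r_{t+1}=r_t-Mu$. Since $0\le P_t\le c$, we have $\langle g_t,u\rangle\ge\|u\|^2/c$. Hence

$$\|r_{t+1}\|^2=\|r_t\|^2-2\langle g_t,u\rangle+\|Mu\|^2\le\|r_t\|^2-\frac2c\big(\|u\|^2-\|Mu\|^2\big)+\frac\epsilon c\|Mu\|^2 .$$

The matrix $M^\top(MM^\top)^{-1}M$ is an orthogonal projection, so $\|u\|^2-\|Mu\|^2\ge\|Mu\|_B^2$. Also $\|Mu\|\le c\|r_t\|$. Therefore

$$\|r_{t+1}\|^2+\frac2c\|r_{t+1}-r_t\|_B^2\le(1+c\epsilon)\|r_t\|^2 .$$

Unrolling gives $\|r_T\|^2+\frac2c\sum_{t<T}\|r_{t+1}-r_t\|_B^2\le(1+c\epsilon)^T\|r_0\|^2$. The Cauchy–Schwarz inequality yields (3). ∎

**Corollary 3.2.** For (i) and (ii), let $\zeta=\langle r_T,r_0\rangle/\|r_0\|^2\le\|r_T\|/\|r_0\|$. Then (3) implies

$$\zeta^2+\frac{2(\kappa-1)}{cT}(1-\zeta)^2\le(1+c\epsilon)^T .$$

For $c=2$, this forces $(\kappa-1)(1-\zeta)\le T(1+\zeta)$, which gives (i).

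In (ii) we have $\zeta\le\frac12$ and $c\le3$, so $(\kappa-1)/(6T)\le e^{3\epsilon T}$. If $T\le1/(3\epsilon)$, then $T\ge(\kappa-1)/(6e)\ge(\kappa-1)/17$.

For (iii), let $r_T\to0$ in (3). ∎

### A.2 Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** On $[0,1]$ we have $|1-(2-\eta)\lambda|\le1-\eta\lambda\le e^{-\eta\lambda}$. With $u=\eta m\lambda$, this gives

$$|p_j(\lambda)|\le\frac{(2u)^j}{j!}e^{-\eta\lambda(m-j)}\le\min\Big\{\frac{(2u)^j}{j!},\ (2e^\eta)^j\,\frac{u^je^{-u}}{j!}\Big\}.$$

Since $\eta\le\frac14$, we have $2e^\eta\le3$. Summing the second bound over $j\le J$ gives $|\tilde p|\le3^J$.

The first bound gives $e^{-4u}|p_j|\le2^{-j}(4u)^je^{-4u}/j!\le2^{-j}$. Summing over $j>J$ proves the second claim. ∎

**Theorem 4.2.** Write $H=M^\top M$ and $A=MM^\top$. The first step gives $\|r_1\|\le2\|r_0\|$. For $0\le t\le m$ we have $g_{t+1}=(I-(2+\eta)H)^tg_1$, so

$$w=q(H)g_1=M^\top q(A)r_1 .$$

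*Step 1: the correction is moderate.* By Lemma 4.1, $|\lambda q(\lambda)|\le2\cdot3^J$ on $[1/\kappa,1]$. Using $\|r_0\|\le\sqrt\kappa\|g_0\|$, we obtain

$$\|w\|\le2\cdot3^J\sqrt\kappa\,\|r_1\|\le4\cdot3^J\kappa\,\|g_0\|. \tag{4}$$

*Step 2: every partial derivative is large.* We have $|p(1)|=(1+\eta)^m\ge e^{\eta m/2}=Q$ and

$$g_{m+1}=p(H)(I-2H)g_0-\epsilon\,p(H)H\,(U\odot g_0).$$

Row $i$ of $p(H)H$ has inner product $p(1)v_i$ with $v$. It therefore has an entry of magnitude at least $Q\nu/\sqrt d$. So $g_{m+1,i}$ is affine in some $U_j$, with slope of magnitude at least $\epsilon Q\nu^2\|g_0\|/\sqrt d$. Conditioning on the other variables gives

$$\Pr\big(\epsilon|g_{m+1,i}|\le4\cdot3^J\kappa\|g_0\|\big)\le\frac{4\cdot3^J\kappa\sqrt d}{\epsilon^2Q\nu^2}=\frac\delta d .$$

By (4) and a union bound, no clipping occurs with probability at least $1-\delta$.

*Step 3: the final residual.* Without clipping, $x_{m+2}=x_{m+1}-2g_{m+1}-w$. Thus $r_{m+2}$ is obtained by applying to $r_1$ the following polynomial in $A$:

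$$(1-2\lambda)p-\lambda q=(1-2\lambda)(p-\tilde p)+C_m .$$

The last phase multiplies this by $(1-(2-\eta)\lambda)^{4m}$. Lemma 4.1 gives

$$\|r_T\|\le(2^{-J}+\rho/4)\|r_1\|\le\rho\|r_0\|.\qquad∎$$

### A.3 Proof of Corollary 4.3

(i) Let $\Pi$ project onto the eigenvectors of $MM^\top$ with eigenvalue at most $1/k$. By symmetry, $\|\Pi r_0\|^2\ge\|r_0\|^2/2$ with probability at least $1/2$. By (3),

$$\|\Pi(r_T-r_0)\|^2\le\frac T{k-1}\|r_0\|^2\le\frac18\|r_0\|^2 .$$

The triangle inequality gives $\|r_T\|\ge\|r_0\|/\sqrt8$.

(ii) *Step 1: remove the randomness.* Run the rule of Section 4.1 with $U=0$, and condition on $M$. Then $g_{m+1,i}=\langle\zeta_i,y\rangle$ for a vector $\zeta_i$ with $\|\zeta_i\|\ge|\langle\zeta_i,Mv\rangle|\ge Q\nu$. By (4), $\|w\|\le2\cdot3^J\sqrt\kappa\|y\|$.

A coordinate of a uniform unit vector in $\mathbb R^b$ lies in $[-t,t]$ with probability at most $t\sqrt b$. Hence each coordinate is clipped with probability at most $\delta/d$.

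Let $\mathcal E$ be the event that no clipping occurs and that all partial derivatives along the run are nonzero. Without clipping, each $r_t$ is a polynomial in $MM^\top$ applied to $y$. That polynomial is nonzero at $1$, because $|p(1)|\ge Q>|q(1)|$. The partial derivatives of the unclipped run are thus nondegenerate Gaussians, and $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$ we have $f(x_T)\le\rho^2f(x_0)$.

*Step 2: remove the memory.* The rule is a continuous function of a coordinate's history of partial derivatives, wherever these are nonzero. For a large integer $L$, partition $\{1/L\le|g|\le L\}$ into finitely many intervals, called cells, of length at most $L^{-2}$.

For each word $\mathsf w$ of at most $T$ cells, feed the cell midpoints to the rule. Choose a number $Z(\mathsf w)$ within $L^{-2}$ of the resulting position. Make these numbers distinct, with $Z(\emptyset)=0$. For a word of length less than $T$ and $g$ in a cell $I$, define

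$$\pi_L\big(Z(\mathsf w),g\big)=\frac{Z(\mathsf w)-Z(\mathsf wI)}{g}.$$

This memoryless rule moves $Z(\mathsf w)$ exactly to $Z(\mathsf wI)$. Its values are within $O(1/L)$ of $[2-\epsilon,2+\epsilon]$, so for large $L$ they lie in a compact subinterval of $(0,c)$. By continuity and induction on $t$, its run converges to the original run on $\mathcal E$ as $L\to\infty$.

Fix $L$ so that, with probability at least $1-\frac43\delta$, this run is defined and satisfies $f(x_T)<2\rho^2f(x_0)$.

*Step 3: pass to a network.* The iterates of $\pi_L$ lie in a finite set, and $\partial_if(x)$ has no atoms for fixed $x$. We can therefore shrink the cells to disjoint compact intervals while losing probability at most $\delta/3$.

The function $\sigma^{-1}(\pi_L/c)$ is then continuous on a compact set, so it extends continuously to $\mathbb R^2$. ReLU networks with biases approximate any continuous function uniformly on compact sets [23]. The runs of the approximating networks converge to the run of $\pi_L$ on the retained event. A sufficiently accurate network loses at most another $\delta/3$. ∎

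### A.4 Proof of Lemma 5.1

Assume $W(x)<\infty$ and fix $i$. Put $\tilde\ell=\ell_i(\tilde x)$ and $a=\min\{h|g_i|,\theta\tilde\ell\}$.

If $\tilde\ell=0$, the $i$-th term of $W(x')$ is zero. This covers the case $g_i=0$, since then $\tilde\ell=\ell_i(x)=0$. So assume $a>0$.

Condition on all $U_j$ with $j\ne i$. By diagonal curvature, $\partial_if(x')$ is a continuous monotone function of $U_i$ whose slope has magnitude at least $\alpha a$. Hence $|\partial_if(x')|\ge\alpha a|U_i-u_0|$ for some $u_0\in[0,1]$, and

$$\mathbb E\,|\partial_if(x')|^{-1/2}\le2\sqrt2\,(\alpha a)^{-1/2}.$$

Since $\ell_i(x')\le(1+\theta)\tilde\ell$ and $\theta$ is small, the $i$-th term of $W(x')$ has expectation at most $3\tilde\ell^{5/2}(\alpha a)^{-1/2}$.

If $a=\theta\tilde\ell$, this bound equals $3(\alpha\theta)^{-1/2}\tilde\ell^2$.

Otherwise $a=h|g_i|<\theta\tilde\ell$. Then $\tilde\ell\le\ell_i(x)+h|g_i|$ gives $\tilde\ell\le\ell_i(x)/(1-\theta)$. The bound is now at most $3(1-\theta)^{-5/2}(\alpha h)^{-1/2}\le\frac12$ times the $i$-th term of $W(x)$. Summing over $i$ completes the proof. ∎

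### A.5 Proof of Lemma 5.2

Assume $W(x)<\infty$. Quantities without an argument are evaluated at $x$. The function $\Phi$ is $1$-strongly convex and $2$-smooth, and $\nabla f(x^\dagger)=\bar x-x^\dagger$. Consequently

$$\|x-x^\dagger\|^2\le2D\le\|\nabla\Phi(x)\|^2\le4D, \tag{5}$$

$$(\|g\|+\|x-\bar x\|)^2\le16D+8G,\qquad\|s\|^2\le32\,(D+G+\|\varphi\|^2). \tag{6}$$

Note also that $|u_i|\le s_i/2$.

*Step 1: interference is small.* Let $x'=x+\Delta'$ be the point after the first dithered step. The coordinates of $\Delta'$ are independent. If $i$ is selected, then $\Delta_i'$ has the sign of $-g_i$ and $3s_i/\alpha\le|\Delta'_i|\le4s_i/\alpha$. Otherwise $|\Delta_i'|\le\theta s_i$. Thus $\mathbb E\|\Delta'\|^2\le17\gamma\alpha^{-2}\|s\|^2$.

Define the effect of the other coordinates on coordinate $i$ by

$$\xi_i=\partial_if(x'-\Delta'_ie_i)-g_i .$$

Smoothness gives $|\xi_i|\le|\partial_if(x')-g_i|+|\Delta_i'|$, so $\|\xi\|\le2\|\Delta'\|$. Moreover, $\xi_i$ is independent of whether $i$ is selected. Hence

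$$\mathbb E\sum_{i\text{ selected}}\xi_i^2\le\gamma\,\mathbb E\|\xi\|^2\le68\gamma^2\alpha^{-2}\|s\|^2. \tag{7}$$

*Step 2: small interference makes the target reachable.* Let $i$ be selected with $|\xi_i|\le s_i$. Suppose $g_i>0$; the other case is symmetric. Diagonal curvature gives

$$\partial_if(x')\le g_i+\xi_i+\alpha\Delta_i'\le-s_i .$$

The required move $u_i-\Delta_i'$ lies in $[0,5s_i/\alpha]$. A nominal step size in $[0,5/\alpha]\subset[0,h]$ therefore reaches $x_i+u_i$.

*Step 3: decrease of $\Phi$.* Let $\Delta=x''-x$. By smoothness,

$$\Phi(x'')-\Phi(x)\le\sum_i\big[(\Delta_i-u_i)^2-u_i^2\big].$$

There are three cases.

- If $i$ is unselected, then $|\Delta_i|\le3\theta s_i$. Its term is at most $4\theta s_i^2$.
- If $i$ is selected and its target is reachable, then $|\Delta_i-u_i|\le2\theta s_i$. Its term is at most $-u_i^2+4\theta s_i^2$.
- If $i$ is selected and its target is unreachable, then $|\Delta_i-u_i|\le5s_i/\alpha$, and $s_i<|\xi_i|$ by Step 2. Its term is at most $-u_i^2+25\alpha^{-2}\xi_i^2$.

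For an ineligible coordinate, either $g_i=\ell_i=u_i=0$, or $\ell_i>K|g_i|>0$. In the latter case,

$$u_i^2\le\ell_i^2\le K^{-1/2}\ell_i^{5/2}|g_i|^{-1/2}.$$

The eligible coordinates therefore satisfy $\sum u_i^2\ge\|u\|^2-W/\sqrt K$. By (5), $\|u\|^2\ge D/2$. Combining these facts with (7) and the definitions of $\gamma$ and $\theta$ gives

$$\mathbb E D(x'')\le\Big(1-\frac\gamma2\Big)D+\frac\gamma{\sqrt K}W+1704\,\tau\gamma\|s\|^2. \tag{8}$$

*Step 4: decrease of $W$.* At either nominal point of the round, $\ell_i\le5s_i/\alpha$ for selected $i$, and $\ell_i\le(1+\theta)s_i$ otherwise. So $\mathbb E\|\ell\|^2\le2\|s\|^2$ at both points. Two applications of Lemma 5.1 give

$$\mathbb EW(x'')\le\tfrac14W+9(\alpha\theta)^{-1/2}\|s\|^2 .$$

Multiply this by $2\gamma/\sqrt K$, use $(K\alpha\theta)^{-1/2}=\tau$, and add (8). With (6), we obtain

$$\mathbb E\Psi(x'')\le\Big(1-\frac\gamma2\Big)D+\frac34\cdot\frac{2\gamma}{\sqrt K}W+C\tau\gamma\,(D+G+\|\varphi\|^2).$$

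The lemma follows once $C\tau\le\frac14$. ∎

### A.6 Proof of Theorem 5.3

The cap is $2h=12\tau^{-4}\alpha^{-6}$, and $T=2nN$. All operations act entrywise. It remains to bound the error.

We have $a_0=1$ and $a_{k-1}+\frac12\le a_k\le a_{k-1}+1$. Hence $1\le a_k\le N$ for $k<N$, $a_k\le2a_{k-1}$, and $A_N\ge N^2/4$. A subscript $k$ marks the quantities of stage $k$. Let $D_k$ and $\Psi_k$ denote the values at its end point $X_{k+1}$.

*Step 1: the outer potential.* Let $E_k=A_k(f(X_k)-f^*)+\frac12\|z_k-x^*\|^2$ and $g=\nabla f(X_{k+1})$. Convexity at $X_{k+1}$, applied toward $X_k$ and toward $x^*$, gives

$$\begin{aligned}E_{k+1}-E_k&\le\langle g,\ A_{k+1}X_{k+1}-A_kX_k-a_kz_k\rangle+\tfrac12a_k^2\|g\|^2\\&=\tfrac12a_k^2\big(\|\nabla\Phi_k(X_{k+1})\|^2-\|X_{k+1}-\bar x_k\|^2\big).\end{aligned}$$

By (5), the first squared norm is at most $4D_k$ and the second is at least $G_k/2-2D_k$. Hence

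$$E_{k+1}-E_k\le a_k^2\,(3\Psi_k-G_k/4). \tag{9}$$

*Step 2: the cost of changing the anchor.* Stage $0$ starts with $\ell=0$ and $W=0$. Its initial potential is $D(x_0)\le\|x_0-x^\dagger\|^2=G_0$.

For later stages, note that

$$v_{k+1}=(1-1/a_k)v_k-(X_{k+1}-\bar x_k)-a_kg. \tag{10}$$

Let $s$ and $W$ be evaluated at $X_{k+1}$ with the anchor and floor of stage $k$. Since $a_k\le1/\omega$, equation (10) gives $|v_{k+1,i}|\le s_i/\omega$. At the start of stage $k+1$, we therefore have $\ell_i^{\rm new}\le2s_i/\omega$. It follows that

$$W^{\rm new}\le(4/\omega)^{5/2}\,(W+\|g\|^2),\qquad D^{\rm new}\le\tfrac12\|g-v_{k+1}/a_{k+1}\|^2\le2\|s\|^2/\omega^2 .$$

By (6), the initial potential of stage $k+1$ is at most $C\omega^{-3}(\Psi_k+G_k+\|\varphi_k\|^2)$.

*Step 3: the inner loop removes this cost.* Put $S_k=\mathbb E(\Psi_k+G_k+\|\varphi_k\|^2)$ and $S_{-1}=0$. Apply Lemma 5.2 $n$ times and use $(1-\gamma/4)^n\le\omega^5$. Together with Step 2, this gives

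$$\mathbb E\Psi_k\le C\tau\,\big(S_{k-1}+\mathbb EG_k+\mathbb E\|\varphi_k\|^2\big). \tag{11}$$

The iterates are bounded, because the step sizes are bounded and the horizon is finite. So (11) shows inductively that every $S_k$ is finite.

*Step 4: summation.* Define

$$\bar\Psi=\sum_{k<N}a_k^2\,\mathbb E\Psi_k,\qquad\bar G=\sum_{k<N}a_k^2\,\mathbb EG_k,\qquad\bar\varphi=\sum_{k<N}a_k^2\,\mathbb E\|\varphi_k\|^2 .$$

By (10), (6) and the Cauchy–Schwarz inequality,

$$\|v_k\|^2\le\Big(\sum_{j<k}a_j\big(\|X_{j+1}-\bar x_j\|+\|\nabla f(X_{j+1})\|\big)\Big)^2\le16N\sum_{j<N}a_j^2(\Psi_j+G_j).$$

Thus $\bar\varphi\le16\omega^2N^4(\bar\Psi+\bar G)\le\bar\Psi+\bar G$.

Summing (11) with weights $a_k^2$, and using $a_k^2\le4a_{k-1}^2$, now gives $\bar\Psi\le C\tau(\bar\Psi+\bar G)$. For a small enough absolute $\tau$, this implies $\bar\Psi\le\bar G/12$.

Summing (9) yields $\mathbb EE_N\le E_0=R^2/2$. Since $x_T=X_N$,

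$$\mathbb Ef(x_T)-f^*\le\frac{R^2}{2A_N}\le\frac{2R^2}{N^2}.\qquad∎$$

## B Discussion

**Scope of the guarantees.** Our results describe what the update (1) can represent. We do not prove that gradient-based training finds these rules, and Corollary 4.3 gives no bound on the network width. The upper bounds concern the final iterate. The loss increases at intermediate steps.

**Constants and arithmetic.** The constants in Theorem 5.3 are large and have not been optimized. Theorem 4.2 uses the exact value of $\beta$ and exact arithmetic, since the coefficients $\mu_t$ can be exponentially large in $m$. Neither rule is proposed as a practical solver.

**The threshold beyond quadratics.** For $\mathcal F_\alpha$ with $\alpha<1$, Remark 2 and Theorem 5.3 place the smallest accelerating cap between $2/\alpha$ and $O(\alpha^{-6})$. Its exact value remains open.
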